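\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{problem}{\bf Problem}[section]
\newtheorem{example}{\bf Example}[section]
\newtheorem{remark}{\bf Remark}[section]

\newcommand{\rn}{\mathbb{R}^{n}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\mx}{\mathcal{X}}
\newcommand{\mt}{\mathcal{D}}
\newcommand{\mr}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\pre}{\mathrm{Pre}}
\newcommand{\st}{\,|\,}
\newcommand{\Next}{\mathsf{X}\,}
\newcommand{\Event}{\mathsf{F}\,}
\newcommand{\Until}{\,\mathsf{U}\,}
\def\qed{\hfill\rule[-1pt]{5pt}{5pt}\par\medskip}

\begin{document}
\begin{frontmatter}

\title{A Short Correctness Proof for the Lyapunov-Based Abstraction of
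Stable Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ding, Lazar and Belta gave an algorithm that computes a finite
bisimulation quotient of a stable discrete-time linear system with
polytopic observations. The state is confined to one sublevel set of a
polyhedral Lyapunov function, and a smaller sublevel set is treated as
absorbing. We give a short proof that this algorithm is correct, needs
only polytopic operations, and completes one more sublevel set in each
pass. The proof replaces the induction over sublevel sets by one
observation: a cell that has been used to cut other cells is never cut
itself. The same argument describes the output explicitly. It also shows
that a different choice of nested polytopes yields the smallest quotient.
Finally, we evaluate Linear Temporal Logic formulas on the quotient
without constructing automata.
\end{abstract}
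\end{frontmatter}

\section{Introduction}
\label{sec:intro}
Model checking answers detailed questions about the behavior of finite
systems, whereas the models of control theory have a continuum of states.
A finite bisimulation connects the two. It groups the states into finitely
many cells so that a temporal property can be checked on the cells with no
loss of information. Such a grouping need not exist, and much work has
gone into finding classes of systems for which it does \citep{Alur00}.

This paper concerns the class found by \cite{DLB12}: stable discrete-time
linear systems, observed through finitely many polytopes while they move
from a sublevel set of a polyhedral Lyapunov function into a smaller one.
Their algorithm divides the region between the two sets into slices and
refines a partition from the innermost slice outwards. Their main result
(Prop.~4.3 there, with the stagewise guarantee of Prop.~4.2) is that it
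returns a bisimulation quotient in finite time. We reprove this result for
the same algorithm and under the same assumptions.

Our proof starts from the fact that a cell can only cut cells in higher
slices. The cells used for cutting therefore survive to the end. It
follows that every output cell has the form $B\cap\pre(C)$, where $B$ is
an initial cell and $C$ is an output cell. On such a set the observation
is constant and all successors lie in $C$, which is all that a
bisimulation requires.

We know of two earlier proofs: the original one, and its extension to
switched systems by \cite{GDLB12}. Both use induction over a chain of
restricted transition systems. The inductive step distinguishes successors
in the adjacent slice from successors in deeper slices, and follows the
updates of the quotient in each case. The original paper also treats
predecessor sets in four cases, using convex decompositions. We need
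neither this induction nor these case distinctions. We keep only the fact
that the dynamics lowers the slice, and we derive it directly.

The mechanism behind our proof is familiar for finite graphs. Splitters
and stable partitions are standard in partition refinement \citep{PT87}.
\cite{Revuz92} minimizes acyclic automata level by level, and
\cite{DPP01} process blocks in order of rank, using each to split blocks
of higher rank. Our contribution is to recognize the slices as such ranks
and to draw the short proof from this. Another known approach identifies
states that generate the same observations \citep{Tavassoli14,STR15}, and
\cite{CPM24} use the fact that suitable contracting systems have a
constant output after a bounded time. That approach quickly gives the
existence of a finite quotient, but it does not address the algorithm,
whose output can be strictly finer. We recover its quotient in
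Cor.~\ref{cor:minimal}.

Sec.~\ref{sec:prelim} fixes the terminology and Sec.~\ref{sec:problem}
states the problem. The algorithm and the proof are in
Sec.~\ref{sec:bisim}. Sec.~\ref{sec:ltl} treats Linear Temporal Logic
(LTL), and Sec.~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}
A subset of $\rn$ is \emph{semi-linear} if it is defined by a Boolean
combination of finitely many inequalities $a^{\top}x\leq b$. A
\emph{polytope} is a bounded set defined by a conjunction of them.

By \emph{polytopic operations} on semi-linear sets we mean Boolean
operations, preimages under a matrix $A$, and emptiness tests, all
performed exactly. The first two only rewrite the defining formula, since
a preimage is obtained by substituting $Ax$ for $x$. To test emptiness,
write the formula as a disjunction of systems $Hx\leq b$, $Gx<c$. Such a
system has a solution if and only if the linear program
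\[
\max\{t\st Hx\leq b,\ Gx+t\mathbf{1}\leq c,\ t\leq 1\}
\]
is feasible and has a positive value.

\subsection{Transition systems and bisimulations}
In the systems to be abstracted, each state has exactly one successor, so
we give the definitions in that form.

\begin{definition}
A \emph{transition system} $\T=(Q,f,\Pi,h)$ consists of a set $Q$ of
states, a successor map $f:Q\to Q$, a finite set $\Pi$ of observations,
and an observation map $h:Q\to2^{\Pi}$. The \emph{word} of $x\in Q$ is
$h(x)\,h(f(x))\,h(f^{2}(x))\ldots$. For $C\subseteq Q$ we put
$\pre(C):=f^{-1}(C)$.
\end{definition}

The members of a partition are non-empty and are called \emph{cells}. A
partition $P$ of $Q$ induces the relation $x\sim y$ of lying in a common
cell.

\begin{definition}
\label{def:bisim}
The relation $\sim$ is a \emph{bisimulation} if $x\sim y$ implies
$h(x)=h(y)$ and $f(x)\sim f(y)$. The \emph{bisimulation quotient} then has
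the cells as states. Each cell has the observation of its points, and has
one transition, to the cell that contains their successors.
\end{definition}

In particular, a point and its cell generate the same word.

\subsection{Polyhedral Lyapunov functions}
Let $A\in\mathbb{R}^{n\times n}$, and let $L\in\mathbb{R}^{l\times n}$
have full column rank. We call $V(x)=\|Lx\|_{\infty}$ a \emph{polyhedral
Lyapunov function} for $A$, with contraction rate $\rho\in(0,1)$, if
\begin{equation}
\label{eq:lyap}
V(Ax)\leq\rho V(x)\quad\text{for all }x\in\rn.
\end{equation}
For $\Gamma>0$, the sublevel set $\{x\st V(x)\leq\Gamma\}$ is bounded and
is defined by $2l$ linear inequalities, so it is a polytope.

\section{Problem Formulation}
\label{sec:problem}
We are given a system $x_{k+1}=Ax_{k}$ with $A$ Schur, a function $V$
satisfying \eqref{eq:lyap}, and levels $0<\Gamma_{\mt}<\Gamma_{\mx}$.
These define the working set and the target set,
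\[
\mx:=\{x\st V(x)\leq\Gamma_{\mx}\},\quad
\mt:=\{x\st V(x)\leq\Gamma_{\mt}\}.
\]
We are also given finitely many pairwise disjoint polytopes
$\mr_{r}\subseteq\mx\setminus\mt$, $r\in R$.

\begin{definition}
\label{def:embed}
The \emph{embedding transition system} is
$\T_{e}=(\mx,f,R\cup\{\Pi_{\mt}\},h)$, where $f(x)=Ax$ on
$\mx\setminus\mt$ and $f(x)=x$ on $\mt$. The observation $h(x)$ is $\{r\}$
on $\mr_{r}$, is $\{\Pi_{\mt}\}$ on $\mt$, and is empty elsewhere.
\end{definition}

For $C\subseteq\mx$, the definition of $f$ gives
\begin{equation}
\label{eq:pre}
\pre(C)=(C\cap\mt)\cup\{x\in\mx\setminus\mt\st Ax\in C\}.
\end{equation}

\begin{problem}
\label{prob:main}
Compute a finite partition of $\mx$ that induces a bisimulation of
$\T_{e}$, together with its quotient.
\end{problem}

\begin{example}
\label{ex:one}
Take $n=1$, $A=\rho=1/2$ and $V(x)=|x|$, with $\mx=[-4,4]$, $\mt=[-1,1]$
and the single region $\mr_{1}=[3/2,2]$.
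\end{example}

\section{Constructing the bisimulation quotient}
\label{sec:bisim}
Let $N\geq1$ be the least integer with
$\rho^{-N}\Gamma_{\mt}\geq\Gamma_{\mx}$. For $0\leq i\leq N$ put
\[
\Gamma_{i}:=\min\{\rho^{-i}\Gamma_{\mt},\Gamma_{\mx}\},\quad
\mx_{i}:=\{x\st V(x)\leq\Gamma_{i}\}.
\]
For $1\leq i\leq N$ we have $\rho\Gamma_{i}\leq\Gamma_{i-1}$, so $A$ maps
$\mx_{i}$ into $\mx_{i-1}$ by \eqref{eq:lyap}. Since $f$ fixes the points
of $\mt$, we obtain
\begin{equation}
\label{eq:descent}
\begin{gathered}
\mt=\mx_{0}\subseteq\mx_{1}\subseteq\dots\subseteq\mx_{N}=\mx,\\
f(\mx_{i})\subseteq\mx_{i-1}\quad(1\leq i\leq N).
\end{gathered}
\end{equation}
This is the only property of the polytopes $\mx_{i}$ that we use.

The \emph{slices} are $\cS_{0}:=\mt$ and
$\cS_{i}:=\mx_{i}\setminus\mx_{i-1}$ for $1\leq i\leq N$. In the initial
partition $P_{0}$, two points share a cell when they have the same
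observation and lie in the same slice. Thus $P_{0}$ is finite, its cells
are semi-linear, and $\mt$ is one of them.

Alg.~\ref{alg:main} is the algorithm of \cite{DLB12} with its subroutines
written out. As made explicit by \cite{GDLB12}, the refinements within a
pass accumulate, and the pieces of a cell inherit its transitions. We do
not record the loop at $\mt$ in advance, because pass $0$ records it.

\begin{algorithm}[h]
\caption{Abstraction of $\T_{e}$}
\label{alg:main}
\begin{algorithmic}[1]
\STATE $P:=P_{0}$, with no transitions recorded.
\FOR{$j=0,\ldots,N-1$ (pass $j$)}
\FOR{each $C\in P_{j}$ with $C\subseteq\cS_{j}$}
\STATE Replace each $B\in P$ by the non-empty sets among $B\cap\pre(C)$
and $B\setminus\pre(C)$. They inherit the transitions leaving $B$.
\STATE Record a transition to $C$ from each cell of $P$ contained in
$\pre(C)$.
\ENDFOR
\STATE $P_{j+1}:=P$.
\ENDFOR
\STATE Return $P_{N}$ and the recorded transitions.
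\end{algorithmic}
\end{algorithm}

We call the sets $C$ in line 3 \emph{splitters}, and say that a cell is
\emph{cut} if line 4 replaces it by two cells. Every cell lies in a single
slice, because the algorithm only refines $P_{0}$.

\begin{proposition}
\label{prop:nocut}
No cell contained in $\mx_{j}$ is cut in pass $j$ or in a later pass.
\end{proposition}
\begin{pf}
The sets $\mx_{j}$ increase, so it suffices to consider pass $j$. In pass
$0$ the only splitter is $\mt$, and $\mx_{0}\subseteq\pre(\mt)$. For
$j\geq1$, each splitter $C$ lies in $\cS_{j}$, which is disjoint from
$f(\mx_{j})\subseteq\mx_{j-1}$. Hence $\pre(C)$ does not meet $\mx_{j}$.
\qed
\end{pf}

\begin{theorem}[Ding, Lazar and Belta]
\label{thm:main}
In the setting of Sec.~\ref{sec:problem}, Alg.~\ref{alg:main} stops after
finitely many polytopic operations, and its cells are bounded semi-linear
sets. For $1\leq i\leq N$, the cells of $P_{i}$ in $\mx_{i}$, with the
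transitions recorded by the end of pass $i-1$, form a bisimulation
quotient of $\T_{e}$ restricted to $\mx_{i}$. In particular, taking $i=N$,
the output solves Prob.~\ref{prob:main}.
\end{theorem}
\begin{pf}
Each pass runs through a finite list fixed at its start, and each splitter
at most doubles the number of cells. By \eqref{eq:pre}, every step
consists of polytopic operations on semi-linear subsets of $\mx$. This
proves the first claim.

Fix $i$. By Prop.~\ref{prop:nocut}, no splitter is ever cut, so the
splitters of passes $0,\ldots,i-1$ are exactly the cells of $P_{i}$ in
$\mx_{i-1}$. Since $f(\mx_{i})\subseteq\mx_{i-1}$, each point of $\mx_{i}$
lies in $\pre(C)$ for exactly one such splitter $C$. Now $P_{i}$ is
$P_{0}$ cut along these sets $\pre(C)$. Its cells in $\mx_{i}$ are
therefore the non-empty sets
\begin{equation}
\label{eq:cells}
B\cap\pre(C),\qquad
\begin{aligned}
&B\in P_{0},\ B\subseteq\mx_{i},\\
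&C\in P_{i},\ C\subseteq\mx_{i-1}.
\end{aligned}
\end{equation}
All points of the cell \eqref{eq:cells} have the observation of $B$ and
have their successor in the cell $C$. By lines 4 and 5, it carries exactly
one transition, which goes to $C$. This is what Def.~\ref{def:bisim}
requires. \qed
\end{pf}

\begin{example}[Example \ref{ex:one} continued]
\label{ex:two}
Here $N=2$ and $P_{0}=\{\mt,\mr_{1},E,\cS_{2}\}$, where
$E=[-2,-1)\cup(1,3/2)$. Pass $0$ cuts nothing and records transitions to
$\mt$ from $\mt$, $\mr_{1}$ and $E$. Pass $1$ cuts $\cS_{2}$ into
$\pre(\mr_{1})=[3,4]$ and $\pre(E)=[-4,-2)\cup(2,3)$. The quotient has
five states.
\end{example}

The proof of the main result is now complete. The rest of this section
collects consequences of \eqref{eq:cells}.

\begin{corollary}
\label{cor:closed}
Two points $x,y$ share a cell of $P_{N}$ if and only if $f^{k}(x)$ and
$f^{k}(y)$ share a cell of $P_{0}$ for $k=0,\ldots,N-1$. Hence $P_{N}$ is
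the coarsest refinement of $P_{0}$ that induces a bisimulation.
\end{corollary}
\begin{pf}
Let $\sim$ and $\sim_{0}$ be induced by $P_{N}$ and $P_{0}$. For $i=N$,
\eqref{eq:cells} says that $x\sim y$ if and only if $x\sim_{0}y$ and
$f(x)\sim f(y)$. Apply this $N$ times, and note that $f^{N}(x)$ and
$f^{N}(y)$ both lie in the cell $\mt$. This gives the criterion. If a
bisimulation contained in $\sim_{0}$ relates $x$ and $y$, then it relates
$f^{k}(x)$ and $f^{k}(y)$ for all $k$, so $x\sim y$. \qed
\end{pf}

The output can still be larger than necessary. If $A=0$ and
$R=\emptyset$, it has $N+1$ cells, although the two cells $\mt$ and
$\mx\setminus\mt$ suffice. Slicing by the time needed to reach $\mt$
removes this excess and requires no Lyapunov function.

\begin{corollary}
\label{cor:minimal}
Let $A$ be Schur, and let $\mt\subsetneq\mx$ be any polytopes with
$A\mt\subseteq\mt$, $A\mx\subseteq\mx$ and $0$ in the interior of $\mt$.
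Define $\T_{e}$ as in Def.~\ref{def:embed}, and put
\[
\mx_{i}:=\{x\in\mx\st A^{i}x\in\mt\}.
\]
Then $\mx_{N}=\mx$ for some $N\geq1$. With these sets, the conclusions of
Thm.~\ref{thm:main} hold, and $P_{N}$ induces the coarsest bisimulation of
$\T_{e}$.
\end{corollary}
\begin{pf}
Such an $N$ exists because $A^{k}\to0$, $\mx$ is bounded and $\mt$ is a
neighborhood of $0$. The polytopes $\mx_{i}$ increase because
$A\mt\subseteq\mt$, and $A\mx_{i}\subseteq\mx_{i-1}$ because
$A\mx\subseteq\mx$. So \eqref{eq:descent} holds, and the proofs above
apply. The slice of a point is now determined by the first occurrence of
$\Pi_{\mt}$ in its word. Bisimilar points have the same word, so every
bisimulation refines $P_{0}$, and Cor.~\ref{cor:closed} finishes the
proof. \qed
\end{pf}

\begin{remark}
The proof also covers the switched systems of \cite{GDLB12}. There,
finitely many matrices $A_{\sigma}$ satisfy \eqref{eq:lyap} with a common
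$V$, and each defines a map $f_{\sigma}$ as in Def.~\ref{def:embed}. Lines
4 and 5 are executed for every $\sigma$, with transitions labeled by
$\sigma$. Prop.~\ref{prop:nocut} is unchanged, and the cells
\eqref{eq:cells} become
$B\cap\bigcap_{\sigma}f_{\sigma}^{-1}(C_{\sigma})$, with one
$\sigma$-transition to $C_{\sigma}$ for each $\sigma$.
\end{remark}

\section{Verification against Linear Temporal Logic formulas}
\label{sec:ltl}
We write LTL formulas over $R\cup\{\Pi_{\mt}\}$ with the connectives
$\neg$, $\wedge$, $\Next$ (next) and $\Until$ (until). The other operators
are abbreviations; see \cite{CGP99} for the semantics.

\begin{problem}
\label{prob:ltl}
Given an LTL formula $\phi$, find the set of all $x\in\mx$ whose word in
$\T_{e}$ satisfies $\phi$.
\end{problem}

\cite{DLB12} solve this problem by forming a product with a B\"uchi
automaton. Each cell generates a single word, so the usual backward
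evaluation along a path (see \citealp{MS03}) is enough. We write
$C\vDash\psi$ if the word of $C\in P_{N}$ satisfies $\psi$, and $C^{+}$
for the successor of $C$ in the quotient.

\begin{proposition}
The solution of Prob.~\ref{prob:ltl} is the union of the cells
$C\in P_{N}$ with $C\vDash\phi$. Given the output of Alg.~\ref{alg:main},
these cells can be found with $O(|\phi|\,|P_{N}|)$ Boolean operations,
where $|\phi|$ is the length of $\phi$.
\end{proposition}
\begin{pf}
The first claim holds because a point and its cell have the same word. For
the second, evaluate every subformula on every cell, taking cells by
increasing slice and, on each cell, subformulas by increasing length.
Atoms and Boolean connectives are immediate.

The word of $\mt$ is constant. On $\mt$, therefore, $\Next\psi$ has the
value of $\psi$, and $\psi_{1}\Until\psi_{2}$ has the value of $\psi_{2}$.
For $C\neq\mt$, we have $C\vDash\Next\psi$ if and only if
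$C^{+}\vDash\psi$. Likewise, $C\vDash\psi_{1}\Until\psi_{2}$ if and only
if either $C\vDash\psi_{2}$, or both $C\vDash\psi_{1}$ and
$C^{+}\vDash\psi_{1}\Until\psi_{2}$. By \eqref{eq:descent}, $C^{+}$ lies
in a lower slice than $C$, so all the required values are already known.
\qed
\end{pf}

\begin{example}[Example \ref{ex:two} continued]
The formula $\Event1$, which asks that $\mr_{1}$ be visited eventually,
holds exactly on $[3/2,2]\cup[3,4]$.
\end{example}

\section{Conclusions and final remarks}
\label{sec:concl}
The algorithm of \cite{DLB12} is correct because it never cuts a splitter.
Its output is then given by \eqref{eq:cells}, from which the bisimulation
property and the transitions can be read off. The Lyapunov function serves
only to provide the nested sets in \eqref{eq:descent}, and linearity keeps
the set operations polytopic. The argument depends on reaching the
absorbing target in a bounded number of steps. Like the original result,
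it does not describe the motion inside the target.

\end{document}
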